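# The Cost of Binarization in Distribution Regression for Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution regression with threshold-specific sender and receiver effects is estimated one threshold at a time. I determine how much information this discards and when it can be recovered. The loss is controlled by one number, $\kappa$, the largest factor by which the log-odds spacing of adjacent thresholds differs between dyads. In the sparse limit, the worst-case efficiency of separate estimation, over all linear combinations of the coefficients, is exactly $4\kappa/(1+\kappa)^2$. At any density a single coefficient retains at least half of this, and for $\kappa=1$ its worst-case efficiency is exactly $\pi/4$. The bounds hold for every network size and any number of thresholds. A one-step reweighting of the usual quadruples attains the joint efficiency bound when node heterogeneity is bounded and expected degrees diverge, however slowly. With bounded degrees, no estimator attains it uniformly.

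## 1 Introduction

Distribution regression describes a conditional distribution by fitting a binary choice model at each of several thresholds (Foresi and Peracchi, 1995; Chernozhukov, Fernández-Val and Melly, 2013). For network outcomes such as trade flows, Chernozhukov, Fernández-Val and Weidner (2024) give every threshold its own coefficients and its own sender and receiver effects. Szini (2026) takes this model to sparse networks by removing the effects with the quadruple likelihood of Charbonneau (2017), Graham (2017) and Jochmans (2018). In both papers, the coefficient at a threshold is estimated from one bit per dyad.

It may seem that nothing more is available. No parameter is shared between thresholds, and the usual conditioning removes the effects only if all four dyads of a quadruple are cut at the same threshold (Muris, Pakel and Zhang, 2025). The other thresholds are nevertheless informative, because the indicators of a dyad are correlated and their covariance differs between dyads. This paper asks how large that information can be, and whether pairwise differencing can extract it when the network is sparse.

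There are three contributions. First, I bound the loss for a single coefficient, with no restriction on the size of the effects or on the number of thresholds. If the data come from an ordered logit, but this is not imposed, one binary indicator carries at least $\pi/4\approx 78.5\%$ of the information in all thresholds together. The constant is sharp. If log-odds spacings differ between dyads by a factor $\kappa$, the worst-case efficiency is of exact order $1/\kappa$.

Second, I find the sharp constant for every $\kappa$ in sparse networks. It is $4\kappa/(1+\kappa)^2$, and it also covers the contrasts used to test equality of coefficients across thresholds.

Third, I construct an estimator that recovers the lost information. It reweights the ordinary single-threshold quadruples using pilot estimates of the effects. Each quadruple has mean zero whatever its weight, so the pilot only has to be consistent in mean square. Diverging degrees suffice for this, and a lower bound shows that bounded degrees do not suffice for any estimator.

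The closest work on pooling is Chen, Lin, Wang and Ying (2017). They show that other quantile levels improve cross-sectional quantile regression and give an efficient one-step estimator. Peterson and Harrell (1990) fit cumulative logits with threshold-specific slopes by joint maximum likelihood, without incidental parameters. Armstrong and Sloan (1989) study the cost of dichotomizing when a common slope is imposed. Muris (2017) and Muris, Pakel and Zhang (2025) combine binarizations in panels and networks, also under a common slope. I am not aware of an earlier worst-case bound, in the spirit of Hodges and Lehmann (1956), for unrestricted slopes. The expression $4\kappa/(1+\kappa)^2$ is the Kantorovich constant from the theory of least squares (see Bloomfield and Watson, 1975). There $\kappa$ is the condition number of the error covariance, which here can be arbitrarily large even when $\kappa=1$.

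**Plan of the paper.** Section 2 defines the model, the two variance bounds and the estimator. Section 3 treats a single coefficient. Section 4 treats contrasts in sparse networks and the attainability of the joint bound. Section 5 concludes. Proofs are in the appendices.

## 2 Model and Estimation

### 2.1 The Model and Two Variance Bounds

There are $n$ nodes, dyads $e=(i,j)$ with $i\ne j$, and thresholds $y_1<\dots<y_K$. Covariates $x_e\in\mathbb R^p$ and node effects are treated as fixed. Outcomes $y_e$ are independent across dyads, and the indicators $\tilde y_{ek}=1\{y_e\le y_k\}$ satisfy

$$
F_{ek}:=\Pr(\tilde y_{ek}=1)=\Lambda(s_{ek}),\qquad s_{ek}=x_e'\theta_k+\alpha_{ik}+\gamma_{jk}, \tag{1}
$$

where $\Lambda$ is the logistic distribution function and $s_{e1}<\dots<s_{eK}$. The distribution within each of the $K+1$ intervals is unrestricted. Let $\theta=(\theta_1',\dots,\theta_K')'$. Let $X_e$ stack $x_e$ and the sender and receiver dummies, with one dummy dropped. Throughout, $\sum_eX_eX_e'$ is nonsingular.

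Write $f=\Lambda(1-\Lambda)$, $w_{ek}=f(s_{ek})$ and $\eta_{ek}=(\tilde y_{ek}-F_{ek})/w_{ek}$. The vector $\eta_e\in\mathbb R^K$ has covariance

$$
[\Sigma_e]_{kl}=(1+e^{s_{ek}})(1+e^{-s_{el}}),\qquad k\le l. \tag{2}
$$

Every centered function of the interval containing $y_e$ is linear in $\eta_e$. The score for a change $h$ in the vector $s_e$ has covariance $h$ with $\eta_e$, so it equals $h'\Sigma_e^{-1}\eta_e$. The joint information and the information in threshold $k$ alone are therefore

$$
\mathcal I=\sum_e\Sigma_e^{-1}\otimes X_eX_e',\qquad H_k=\sum_ew_{ek}X_eX_e'.
$$

The *joint bound* $V^J$ is the $\theta$-block of $\mathcal I^{-1}$. The *binarized bound* $V^B$ is the $\theta$-block of the covariance matrix of the stacked vectors

$$
H_k^{-1}\sum_eX_e(\tilde y_{ek}-F_{ek}),\qquad k=1,\dots,K.
$$

Thus $V^B$ describes estimation that is efficient at each threshold separately. It isolates the cost of binarization from any further cost of weighting quadruples equally. For $c=(c_1',\dots,c_K')'\ne0$, define

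$$
\operatorname{eff}(c)=\frac{c'V^Jc}{c'V^Bc}.
$$

In the $K$ linear regressions of $s_{ek}+\eta_{ek}$ on $X_e$, system generalized least squares has covariance $V^J$, and equation-by-equation weighted least squares has covariance $V^B$. Hence $\operatorname{eff}(c)\le1$, with equality if $\Sigma_e$ does not depend on $e$ (Zellner, 1962).

The results are stated in terms of the *spacing ratio*

$$
\kappa=\max_{k<K}\ \frac{\max_e(s_{e,k+1}-s_{ek})}{\min_e(s_{e,k+1}-s_{ek})}.
$$

It does not restrict the levels of the indices. An ordered logit with arbitrary two-way effects has $\kappa=1$. For log-logistic outcomes, $\kappa$ is the ratio of the largest to the smallest Pareto tail exponent among dyads.

### 2.2 Reweighted Pairwise Differencing

For an ordered quadruple $\sigma=(i,i';j,j')$ of distinct nodes and any array $a$, let $\Delta_\sigma a=a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'}$. Put $r_\sigma=\Delta_\sigma x$ and $z_{\sigma k}=\Delta_\sigma\tilde y_k/2$, and define

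$$
m_{\sigma k}(t)=1\{z_{\sigma k}=1\}\{1-\Lambda(r_\sigma't)\}-1\{z_{\sigma k}=-1\}\Lambda(r_\sigma't).
$$

The conditional maximum likelihood estimator $\tilde\theta_k$ of Szini (2026) maximizes a concave function with gradient $\sum_\sigma r_\sigma m_{\sigma k}(t)$.

Let $P_\pm=\Pr(z_{\sigma k}=\pm1)$ and $\mu_{\sigma k}=P_+P_-/(P_++P_-)$. Since $P_+/P_-=\exp(r_\sigma'\theta_k)$, direct calculation gives, for each dyad $e$ of $\sigma$,

$$
\mathbb E\,m_{\sigma k}(\theta_k)=0,\qquad \mathbb E[m_{\sigma k}(\theta_k)\mid y_e]=\pm\mu_{\sigma k}\eta_{ek}, \tag{3}
$$

with the sign that $e$ has in $\Delta_\sigma$. To first order, $m_{\sigma k}/\mu_{\sigma k}$ is therefore $\Delta_\sigma\eta_k$. The estimator combines these terms with the generalized least squares weights $\omega_{ek}\in\mathbb R^{Kp}$, defined as the $\theta$-rows of the $k$th column of $\mathcal I^{-1}(\Sigma_e^{-1}\otimes X_e)$. It uses sample splitting, as in Schick (1986), and the constant $M$ of Assumption 4.1 below.

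1. Assign the dyads to two folds by independent fair coins.
2. In each fold, let $\hat g_k$ be the logit of the mean of $\tilde y_{ek}$. Compute a pilot $\hat s$ by maximizing the sum of the fold's $K$ binary log-likelihoods over arrays of the form (1). Impose $|s_{ek}-\hat g_k|\le2M+1$ and $s_{e,k+1}-s_{ek}\ge1/M$ for all dyads.
3. Let $\mathcal Q$ be the set of quadruples whose four dyads lie in one fold. For each of them, evaluate $\omega$ and $\mu$ at the pilot from the other fold, and set

$$
\hat\theta=\tilde\theta+\Psi(\tilde\theta),\qquad 
\Psi(t)=\frac8{n^2}\sum_{k=1}^K\sum_{\sigma\in\mathcal Q}\frac{\hat\omega_{ij,k}}{\hat\mu_{\sigma k}}\,m_{\sigma k}(t_k). \tag{4}
$$

Let $\hat V$ be $V^J$ evaluated at either pilot.

## 3 Pointwise Efficiency

The first result concerns the coefficients at one threshold. It requires nothing beyond Section 2.1.

**Theorem 1** (Single threshold). *If $c$ involves only one threshold, then*

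$$
\operatorname{eff}(c)\ \ge\ \max\left\{\frac{\pi}{4\kappa^2},\ \frac{2\kappa}{(1+\kappa)^2}\right\}.
$$

*Over all designs with $\kappa=1$, the infimum of $\operatorname{eff}(c)$ is $\pi/4$.*

*Proof.* See Appendix B.

The bound does not depend on $K$, so refining the grid cannot overturn it while $\kappa$ stays the same. In particular, for bounded $\kappa$, dense thresholds cannot change the order of the variance bound at an extreme threshold.

All examples in the paper have the following form.

*Paired designs.* Let $n$ be a multiple of 8 and $x_{ij}=\xi_i\zeta_j$. The first $n/2$ nodes have $\zeta=0$ and form pairs, each with one $\xi=1$ and one $\xi=-1$. The other nodes have $\xi=0$, and $\zeta=\pm1$ in equal numbers. Call the $N=n^2/4$ dyads with $x_e\neq0$ active. Set $\theta=0$ and $\gamma=0$. Each sender has one of two profiles $(\alpha_{ik})_k$, called types $A$ and $B$, and the members of a pair have the same type.

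In such a design, $x$ is orthogonal to every dummy under any weights that depend only on the sender's type. Hence, with sums over active dyads,

$$
V^J=\Big(\sum_e\Sigma_e^{-1}\Big)^{-1},\qquad 
V^B_{kl}=\frac{\sum_ew_{ek}w_{el}[\Sigma_e]_{kl}}{\sum_ew_{ek}\,\sum_ew_{el}}. \tag{5}
$$

The value $\pi/4$ is approached when one type lies far above the threshold and the other far below it. Three thresholds already give $2\tan(\pi/8)\approx0.83$ in the limit.

## 4 Joint Efficiency Across Thresholds

### 4.1 Sparse Networks

Szini (2026) distinguishes first-degree sparsity, in which a mass point makes every threshold extreme, from second-degree sparsity, which arises at thresholds in the tail. Both can be measured by

$$
\varepsilon_m=\max_e\frac{\Pr(y_e>y_m)}{\Pr(y_e\le y_m)}.
$$

The lower tail is symmetric.

**Theorem 2** (All contrasts under sparsity).

*(i) For every $c\neq0$,*

$$
\operatorname{eff}(c)\ge\frac{4\kappa}{(1+\kappa)^2}-2\varepsilon_1 .
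$$

*(ii) If $c$ involves only thresholds $y_m,\dots,y_K$, then, however dense the lower thresholds are,*

$$
\operatorname{eff}(c)\ge1-\left(\frac{\kappa-1}{\kappa+1}+\sqrt5\,\varepsilon_m^{1/(2\kappa)}\right)^2 .
$$

*(iii) For every $\kappa\ge1$ there are designs with $\varepsilon_1\to0$ along which $\operatorname{eff}(c)\to4\kappa/(1+\kappa)^2$, where $c$ selects a single coefficient.*

*Proof.* See Appendix C.

Both lower bounds tend to $4\kappa/(1+\kappa)^2$ as the network becomes sparse. At $\kappa=1$, binarization is then asymptotically free. If $\kappa=2$ and no dyad exceeds $y_1$ with probability above 1%, every contrast has efficiency at least $0.86$. If $\kappa=10$, binarization can triple the variance. Part (iii) also shows that Theorem 1 is sharp within a factor of two for every $\kappa$.

**Remark 1** (Equality tests). Part (i) is a matrix inequality $V^J\succeq aV^B$. For $a>0$ and any contrast matrix $R$ of full row rank, it gives $(RV^BR')^{-1}\succeq a(RV^JR')^{-1}$. A Wald test based on efficient separate fits therefore retains at least the fraction $a$ of the joint noncentrality parameter, in every direction.

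### 4.2 Attaining the Joint Bound

Now $n\to\infty$ with $K$, $p$ and $M$ fixed. All parameters may depend on $n$.

**Assumption 4.1** (Parameter space). There are sequences $g_k=g_k(n)$ such that $\|x_e\|\le M$, $|s_{ek}-g_k|\le M$ and $s_{e,k+1}-s_{ek}\ge1/M$ for all $e$ and $k$.

**Assumption 4.2** (Identification). For all $t\in\mathbb R^p$, $\min_{a,b}\sum_e(x_e't-a_i-b_j)^2\ge n^2\|t\|^2/M$.

**Assumption 4.3** (Degrees). With $q_k=f(g_k)$, $nq_k\to\infty$ for every $k$.

The levels $g_k$ are unknown and may diverge at different rates. The expected number of a node's dyads on the rarer side of threshold $k$ is of order $nq_k$. Assumption 4.3 is weaker than the condition $\sqrt n\,q_k\to\infty$ in Szini (2026). Assumption 4.1 is more restrictive than the conditions there, since it bounds the covariates and the heterogeneity around $g_k$.

**Theorem 3** (Efficient estimation). *Let Assumptions 4.1–4.3 hold, and let $c\ne0$ possibly depend on $n$.*

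*(i) $c'\hat Vc/c'V^Jc\overset p\to1$ and $c'(\hat\theta-\theta)/\sqrt{c'V^Jc}\overset d\to N(0,1)$. For every fixed $R$ of full row rank,*

$$
(\hat\theta-\theta)'R'(R\hat VR')^{-1}R(\hat\theta-\theta)\overset d\to\chi^2_{\operatorname{rank}R}.
$$

*(ii) The limit law of any regular estimator of $c'\theta$, centered and divided by $\sqrt{c'V^Jc}$, is the convolution of $N(0,1)$ with some probability law.*

*Proof.* See Appendix D.

Applying (4) to each threshold separately gives the influence functions that define $V^B$. Under these assumptions, $\operatorname{eff}(c)$ is therefore the relative efficiency of two feasible estimators.

### 4.3 Bounded Degrees

Assumption 4.3 is used only to learn the weights. With the true weights, the proof needs just $n^2q_k\to\infty$. The next result shows that this requirement is not specific to estimator (4).

Take a paired design with $K=2$. Choose the sender effects so that $\Pr(y_e>y_1)=q$ and $\Pr(y_e>y_2)=\beta q$, where $\beta=1/4$ for type $A$ and $\beta=3/4$ for type $B$. Keeping these effects, allow $\theta_2\in\{0,(Nq)^{-1/2}\}$. Call a sequence of such parameter values *admissible* if the share of type-$A$ pairs tends to $1/2$. For the sequences $q$ below, Assumptions 4.1 and 4.2 eventually hold with $M=4$. Let $c'\theta=\theta_2-\theta_1$.

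**Theorem 4** (Lower bound with bounded degrees). *Let $n^2q\to\infty$ and $nq\to d\in[0,\infty)$. Along admissible sequences, $Nq\,c'V^Jc\to3/5$, and at $\theta_2=0$, $Nq\,c'V^Bc\to1$. If an estimator satisfies*

$$
\sqrt{Nq}\,(T_n-c'\theta)\overset d\to N(0,\varsigma^2)
$$

*along every admissible sequence, then*

$$
\varsigma^2\ge\frac{3}{5-2e^{-2d}} .
$$

*Proof.* See Appendix E.

For every finite $d$ the joint bound is out of reach. At $d=0$ the lower bound equals the binarized variance, so none of the 40% variance reduction can be realized.

## 5 Conclusion

The information lost by binarization is controlled by differences in log-odds spacing between dyads. Without such differences, the loss for a single coefficient is at most $1-\pi/4$, and it vanishes in sparse networks. With them it can be arbitrarily large. Reweighted quadruples recover it when degrees diverge.

Three questions remain open: the exact constant in Theorem 1 for $\kappa>1$, the worst case for cross-threshold contrasts in dense networks, and attainability under unbounded heterogeneity. I have not studied the finite-sample behavior of estimator (4).

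## References

Armstrong, B. G. and M. Sloan (1989). Ordinal regression models for epidemiologic data. *American Journal of Epidemiology* 129.

Bloomfield, P. and G. S. Watson (1975). The inefficiency of least squares. *Biometrika* 62.

Charbonneau, K. B. (2017). Multiple fixed effects in binary response panel data models. *Econometrics Journal* 20.

Chen, K., Y. Lin, Z. Wang and Z. Ying (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Chernozhukov, V., I. Fernández-Val and B. Melly (2013). Inference on counterfactual distributions. *Econometrica* 81.

Chernozhukov, V., I. Fernández-Val and M. Weidner (2024). Network and panel quantile effects via distribution regression. *Journal of Econometrics* 240. arXiv:1803.08154.

Foresi, S. and F. Peracchi (1995). The conditional distribution of excess returns: An empirical analysis. *Journal of the American Statistical Association* 90.

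Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* 85.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 14.

Hodges, J. L. and E. L. Lehmann (1956). The efficiency of some nonparametric competitors of the $t$-test. *Annals of Mathematical Statistics* 27.

Jochmans, K. (2018). Semiparametric analysis of network formation. *Journal of Business & Economic Statistics* 36.

Muris, C. (2017). Estimation in the fixed-effects ordered logit model. *Review of Economics and Statistics* 99.

Muris, C., C. Pakel and Q. Zhang (2025). Dyadic data with ordered outcome variables. arXiv:2507.16689.

Peterson, B. and F. E. Harrell (1990). Partial proportional odds models for ordinal response variables. *Applied Statistics* 39.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* 14.

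Szini, G. M. M. (2026). A pairwise differencing distribution regression approach for network models. arXiv:2608.04983.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association* 57.

## Appendix A: A Continuous Interpolation

In Appendices A–C, each $c_k$ is padded with zeros to the length of $X_e$. A dot denotes a derivative. Put

$$
\bar v=\frac{1+\kappa}2,\qquad \rho=\frac{\kappa-1}{\kappa+1}.
$$

Choose $u_1<\dots<u_K$ with $u_{k+1}-u_k=\min_e(s_{e,k+1}-s_{ek})$. Let $s_e(u)$ interpolate the points $(u_k,s_{ek})$ linearly, with slope one outside $[u_1,u_K]$. Its slope $v_e(u)$ lies in $[1,\kappa]$.

Let $U_e$ have distribution function $F_e(u)=\Lambda(s_e(u))$ and density $v_ew_e$, where $w_e=F_e(1-F_e)$. We may take $\tilde y_{ek}=1\{U_e\le u_k\}$, since the joint law of the indicators is unchanged. The subscript $e$ is dropped when one dyad is considered.

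**Lemma A.1.** *(a) Let $h$ be bounded and Lipschitz, and let $\ell=\dot h/v+(1-2F)h$. Then $\mathbb E\ell(U)=0$, $\mathbb E[\ell(U)\eta_k]=h(u_k)$, and almost everywhere*

$$
vw\ell^2=\frac{w\dot h^2}{v}+2vw^2h^2+\frac{d}{du}\{w(1-2F)h^2\}. \tag{6}
$$

*Consequently $\mathbb E\ell(U)^2=I(h):=\int(w\dot h^2/v+2vw^2h^2)\,du$, and $w(u_k)h(u_k)^2\le I(h)$.*

*(b) Suppose square-integrable variables $\ell_e$ and vectors $\tau_k$ satisfy $\mathbb E[\ell_e\eta_{ek}]=X_e'\tau_k$ for all $e,k$. Then*

$$
\Big(\sum_kc_k'\tau_k\Big)^2\le c'V^Jc\,\sum_e\mathbb E\ell_e^2 .
$$

*Proof.* (a) The derivative of $wh$ is $vw\ell$. Integrating it over $\mathbb R$ and over $(-\infty,u_k]$ gives the first two claims. Identity (6) follows from $(1-2F)^2=1-4w$ and $\frac d{du}\{w(1-2F)\}=vw(1-6w)$. The last claim is Cauchy–Schwarz, since $\mathbb E\eta_k^2=1/w(u_k)$.

(b) Let $\tau$ stack the $\tau_k$. Projecting each $\ell_e$ on the span of $\eta_e$ gives $\tau'\mathcal I\tau\le\sum_e\mathbb E\ell_e^2$. Now use $(c'\tau)^2\le(c'\mathcal I^{-1}c)(\tau'\mathcal I\tau)$. ∎

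## Appendix B: Proof of Theorem 1

**Step 1. Reduction to one dyad.** Let $c$ involve threshold $k$, and shift $u$ so that $u_k=0$. Put $\nu=H_k^{-1}c_k$, so that

$$
c'V^Bc=c_k'\nu=\sum_ew_{ek}(X_e'\nu)^2 .
$$

Suppose a bounded Lipschitz function $t$ has $t(0)=1$ and $I_e(t)\le Aw_e(0)$ for every dyad. Lemma A.1 with $h_e=(X_e'\nu)t$ gives $(c'V^Bc)^2\le c'V^Jc\cdot A\,c'V^Bc$. Hence $\operatorname{eff}(c)\ge1/A$.

**Step 2. The bound $2\kappa/(1+\kappa)^2$.** Take $t=e^{-\bar v|u|}$. Since $(v-1)(\kappa-v)\ge0$, we have $1/v\le(2\bar v-v)/\kappa$. Also $w\le F$ and $\bar v^2\ge\kappa$. For $u>0$, the integrand of $I(t)$ therefore satisfies

$$
\Big(\frac{\bar v^2}v+2vw\Big)wt^2\le\frac{\bar v^2}\kappa(2\bar v-v+2vF)\,wt^2=-\frac{\bar v^2}{\kappa}\frac d{du}(wt^2).
$$

The half-line $u>0$ contributes at most $\bar v^2w(0)/\kappa$. The same holds for $u<0$, with $1-F$ in place of $F$. Thus $A=2\bar v^2/\kappa$ works.

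**Step 3. The bound $\pi/4$ for $\kappa=1$.** Here $s(u)=s_0+u$. Take

$$
t(u)=\frac4\pi\arctan e^{-|u|}.
$$

For $u>0$, $\dot t=-(2/\pi)\operatorname{sech}u$ and $\ddot t=|\dot t|\tanh u$. Let $W(u)=f(s_0+u)+f(s_0-u)$, so that $\dot W(0)=0$. Since $\ddot f=f-6f^2$, two integrations by parts give

$$
\begin{aligned}
I(t)&=\int_0^\infty\Big\{W\dot t^2+\tfrac13(W-\ddot W)t^2\Big\}du\\
&=\frac{4W(0)}{3\pi}+\frac13\int_0^\infty W\,(\dot t^2+t^2-2t\ddot t)\,du .
\end{aligned}\tag{7}
$$

The last bracket is at least $(t-|\dot t|)^2\ge0$. Moreover $\ddot W\le W$, so

$$
W(u)=W(0)\cosh u-\int_0^u\sinh(u-r)\,(W-\ddot W)(r)\,dr\le W(0)\cosh u .
$$

Replacing $W$ by $W(0)\cosh u$ can therefore only increase the second line of (7). The two lines also agree for this function, because $t$ and $\dot t$ are $O(e^{-u})$. It follows that

$$
I(t)\le W(0)\int_0^\infty\dot t^2\cosh u\,du=\frac2\pi W(0)=\frac4\pi w(0).
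$$

**Step 4. The bound $\pi/(4\kappa^2)$.** Use $h(u)=t(\kappa u)$, with $t$ from Step 3, and change variables to $r=s(u)-s(0)$. Then $I(h)=\int\{w(dh/dr)^2+2w^2h^2\}dr$. Now $|r|\le\kappa|u|$, and both $t$ and $|\dot t|$ decrease away from zero. Hence $h\le t(r)$ and $|dh/dr|\le\kappa|\dot t(r)|$. Step 3 gives $I(h)\le(4\kappa^2/\pi)w(0)$.

**Step 5. Sharpness.** Take a paired design with equally many pairs of each type. By (5), the efficiency for $\theta_k$ is

$$
\frac{w_{Ak}+w_{Bk}}{\min\{t'(\Sigma_A^{-1}+\Sigma_B^{-1})t:\ t\in\mathbb R^K,\ t_k=1\}} . \tag{8}
$$

Let $K=2L-1$ and $\phi_k=k\pi/(4L)$. Give the types the profiles $\pm g+\log\tan\phi_k$, so that $\kappa=1$. As $g\to\infty$, (2) gives, for $k\le l$,

$$
e^{-g}[\Sigma_A]_{kl}\to\tan\phi_k,\qquad e^{-g}[\Sigma_B]_{kl}\to\cot\phi_l .
$$

The limits are covariance matrices of Brownian motion at the times $\tan\phi_k$ and $\cot\phi_k$. Put $t_0=t_{2L}=0$. The quadratic forms of their inverses weight $(t_{k+1}-t_k)^2$, for $0\le k<2L$, by

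$$
\frac{\cos\phi_k\cos\phi_{k+1}}{\sin\phi_1}\qquad\text{and}\qquad\frac{\sin\phi_k\sin\phi_{k+1}}{\sin\phi_1}.
$$

These weights add to $\cot\phi_1$. At $k=L$, the denominator of (8), multiplied by $e^g$, therefore tends to $2\cot(\phi_1)/L$. The numerator, multiplied by $e^g$, tends to $2$. The efficiency tends to $L\tan\{\pi/(4L)\}$, which tends to $\pi/4$ as $L\to\infty$. ∎

## Appendix C: Proof of Theorem 2

**Step 1. A score close to the binarized influence function.** Put $\nu_k=H_k^{-1}c_k$ and

$$
\tau(u)=\sum_k\nu_k\min\{1,e^{\bar v(u-u_k)}\},\qquad h_e=X_e'\tau .
$$

Almost everywhere,

$$
G_e:=\dot h_e/\bar v-h_e=-\sum_kX_e'\nu_k\,1\{u>u_k\}.
$$

Let $\psi_e=G_e(U_e)-\mathbb EG_e(U_e)=\sum_kX_e'\nu_k(\tilde y_{ek}-F_{ek})$. In the inner product $\langle a,b\rangle=\sum_e\mathbb Ea_eb_e$, we have $\|\psi\|^2=c'V^Bc$.

Let $\ell_e$ be any centered variables with $\mathbb E[\ell_e\eta_{ek}]=h_e(u_k)$. Then $\langle\ell,\psi\rangle=\sum_kc_k'\tau(u_k)$, and Lemma A.1(b) yields

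$$
\operatorname{eff}(c)\ge\frac{\langle\ell,\psi\rangle^2}{\|\ell\|^2\|\psi\|^2}\ge1-\frac{\|\ell-\psi\|^2}{\|\ell\|^2}\ge1-\frac{\|\ell-G\|^2}{\|\ell\|^2}. \tag{9}
$$

The second inequality bounds the distance from $\ell$ to the line through $\psi$. The third holds because $\ell-\psi$ is the centered version of $\ell-G$. It suffices to bound $\mathbb E(\ell-G)^2$ by a multiple of $\mathbb E\ell^2$ for each dyad. Such a bound also implies $\ell\ne0$, since $G\ne0$.

For the $\ell$ of Lemma A.1(a),

$$
\ell-G=\Big(1-\frac v{\bar v}\Big)\frac{\dot h}v+2(1-F)h,\qquad \Big|1-\frac v{\bar v}\Big|\le\rho . \tag{10}
$$

Also, $(1-F)^2\le\varepsilon_mw$ for $u\ge u_m$.

**Step 2. Part (i).** Write $F_1,w_1,h_1$ for the values at $u_1$. On $\{U\le u_1\}$, replace $\ell$ by its conditional mean $(1-F_1)h_1$. This preserves its mean and its covariances with $\eta$. By (6), the new variable has $\mathbb E\ell^2=I_1+I_2$, where

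$$
I_1=\int_{u_1}^\infty\frac{w\dot h^2}v\,du,\qquad I_2=\int_{u_1}^\infty2vw^2h^2\,du+F_1w_1h_1^2 .
$$

The first term of (10), restricted to $\{U>u_1\}$, has second moment at most $\rho^2I_1$. Since $G=0$ below $u_1$, the rest of $\ell-G$ has second moment

$$
4\int_{u_1}^\infty vw(1-F)^2h^2\,du+F_1(1-F_1)^2h_1^2\le2\varepsilon_1I_2 .
$$

The triangle and Cauchy–Schwarz inequalities give

$$
\mathbb E(\ell-G)^2\le\big(\rho\sqrt{I_1}+\sqrt{2\varepsilon_1I_2}\big)^2\le(\rho^2+2\varepsilon_1)(I_1+I_2).
$$

Since $1-\rho^2=4\kappa/(1+\kappa)^2$, (9) proves (i).

**Step 3. Part (ii).** The bound is negative if $\varepsilon_m>1/2$, so assume $\varepsilon_m\le1/2$. Use the unmodified $\ell$ and put $a=1/\kappa$. The first term of (10) has second moment at most $\rho^2I(h)$. The part of the second term on $\{U\ge u_m\}$ has second moment at most $2\varepsilon_mI(h)$.

Below $u_m$ we have $h=h_me^{-\bar v(u_m-u)}$ and $s_m-s\le\kappa(u_m-u)$. Hence $h^2\le h_m^2e^{-(1+a)(s_m-s)}$, and

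$$
\mathbb E\big[4(1-F)^2h^2;\,U<u_m\big]\le4h_m^2e^{-(1+a)s_m}\int_0^1F^{1+a}(1-F)^{1-a}\,dF .
$$

The integrand is at most $\frac{1+a}2F^2+\frac{1-a}2(1-F)^2$, so the integral is at most $1/3$. Further, $e^{-s_m}\le(1+\varepsilon_m)^2w_m$ and $w_mh_m^2\le I(h)$. The display is therefore at most $3\varepsilon_m^aI(h)$.

The second term of (10) thus has second moment at most $5\varepsilon_m^aI(h)$. The triangle inequality and (9) prove (ii).

**Step 4. Part (iii).** Take a balanced paired design with $K=2L+1$. Both profiles start at $g$. The spacings of type $A$ alternate $\delta,\kappa\delta,\dots$, and those of type $B$ alternate $\kappa\delta,\delta,\dots$.

As $g\to\infty$, $\varepsilon_1\to0$ and each $e^{-g}\Sigma$ tends to the Brownian covariance at the times $e^{s_k-g}$. The two types have the same first and last times. Let $\mathsf a_k$ and $\mathsf h_k$ be the arithmetic and harmonic means of their $k$th time increments. The quadratic form in (8), multiplied by $e^g$, tends to $2t_1^2+2\sum_k(t_{k+1}-t_k)^2/\mathsf h_k$. The efficiency for $\theta_K$ therefore tends to

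$$
\frac{1+\sum_k\mathsf h_k}{1+\sum_k\mathsf a_k}.
$$

The ratio of the two types' increments takes two values, which tend to $1/\kappa$ and $\kappa$ as $\delta\to0$. Hence $\mathsf h_k/\mathsf a_k\to4\kappa/(1+\kappa)^2$ uniformly in $k$. Let $\delta\to0$ with $L\delta\to\infty$, so that $\sum_k\mathsf a_k\to\infty$, and take a diagonal sequence in $g$. ∎

## Appendix D: Proof of Theorem 3

Constants $C$ depend only on $M,K,p$, and $n$ is large. Put $Q=\operatorname{diag}(q_1,\dots,q_K)$ and $D=nQ^{1/2}\otimes I_p$. Assumption 4.1 gives $w_{ek}\asymp q_k$ and $P_\pm\asymp\mu_{\sigma k}\asymp q_k^2$.

**Step 1. Two facts about quadruple sums.** If the array $o$ has zero row and column sums, then for any array $a$,

$$
\sum_\sigma o_{ij}\Delta_\sigma a=\sum_{i\ne j}o_{ij}\{(n^2-3n+1)a_{ij}+a_{ji}\}. \tag{11}
$$

To see this, sum over $(i',j')$ and discard terms that depend on only one of $i,j$. The four terms of $\Delta_\sigma a$ leave $(n-2)(n-3)a_{ij}$, $(n-3)a_{ij}$, $(n-3)a_{ij}$ and $a_{ij}+a_{ji}$.

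Next, let $\varphi_\sigma$ depend on the outcomes and coins of the dyads of $\sigma$, with $|\varphi_\sigma|\le a_\sigma1\{|z_{\sigma k}|=1\}$ for constants $a_\sigma$. Let $Z=\sum_\sigma\varphi_\sigma$, and let $Z_1$ be its projection on sums of functions of single dyads. Then

$$
\operatorname{Var}Z\le Cn^2q_k^3\sum_\sigma a_\sigma^2,\qquad 
\operatorname{Var}(Z-Z_1)\le C(nq_k^3+q_k^2)\sum_\sigma a_\sigma^2 . \tag{12}
$$

For the proof, call a dyad rare if $\tilde y_{ek}=1\{g_k<0\}$. This has probability at most $Cq_k$. When $|z_{\sigma k}|=1$, the quadruple has exactly one rare dyad in each row and column. Consider the Hoeffding component of $\varphi_\sigma$ indexed by a nonempty set $S$ of its dyads.

- If $S$ is one dyad, or two dyads with a common sender or receiver, then $\mathbb E[|\varphi_\sigma|\mid S]\le Ca_\sigma(q_k1\{S\text{ contains a rare dyad}\}+q_k^2)$. The component has variance at most $Ca_\sigma^2q_k^3$. Such a set lies in $O(n^2)$ or $O(n)$ quadruples, respectively.
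- Any other $S$ lies in $O(1)$ quadruples, and the component has variance at most $\mathbb E\varphi_\sigma^2\le Ca_\sigma^2q_k^2$.

Components with different $S$ are orthogonal. Cauchy–Schwarz over the quadruples containing each $S$, together with $n^2q_k\ge1$, gives (12).

**Step 2. The initial estimator.** Let $o$ be the least squares residual of $x_e't$ on the dummies, so that $\Delta_\sigma o=r_\sigma't$. Identity (11) with $a=o$, Cauchy–Schwarz and Assumption 4.2 give

$$
\sum_\sigma(r_\sigma't)^2\ge(n-3)^2\sum_eo_e^2\ge n^4\|t\|^2/C .
$$

The indices $r_\sigma'\theta_k=\Delta_\sigma s_k$ are bounded. On the unit ball around $\theta_k$, the negative Hessian of the conditional log-likelihood therefore dominates $C^{-1}\sum_\sigma1\{|z_{\sigma k}|=1\}r_\sigma r_\sigma'$. This matrix has mean at least $n^4q_k^2I_p/C$. By (12), its fluctuations are $O_p(n^3q_k^{3/2})=o_p(n^4q_k^2)$.

By (3) and (12), the score at $\theta_k$ is $O_p(n^3q_k^{3/2})$. Concavity now gives

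$$
D(\tilde\theta-\theta)=O_p(1). \tag{13}
$$

**Step 3. The pilots.** In a fold, the counts of zeros and ones at threshold $k$ have diverging means and variances no larger than their means. Hence $|\hat g_k-g_k|\le M+1$ for all $k$ with probability tending to one. Work on this event, which depends only on the coins and that fold. The true array is then feasible, and every feasible array satisfies $|s_{ek}-g_k|\le3M+2$.

Let $\Pi$ be the projection on the column space of $X$ within the fold, and let $\|\cdot\|_*$ be the Euclidean norm over the fold. A second-order expansion of the maximized objective gives

$$
\sum_kq_k\|\hat s_k-s_k\|_*^2\le C\sum_k\|\Pi(\tilde y_k-F_k)\|_*\,\|\hat s_k-s_k\|_* .
$$

Since $\Pi$ has rank at most $2n+p$, $\mathbb E\|\Pi(\tilde y_k-F_k)\|_*^2\le Cnq_k$. By Cauchy–Schwarz the left side is $O_p(n)$. Assumption 4.3 gives $\|\hat s_k-s_k\|_*^2=o_p(n^2)$.

To extend this to all dyads, consider arrays $h$ in the column space of $X$ with $\max_e|h_e|\le4M+2$. They have a $\delta$-net in the maximum norm of size at most $(C/\delta)^{2n+p}$. For each net point, Hoeffding's inequality for the coins gives

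$$
\Pr\Big(\Big|2\|h\|_*^2-\sum_eh_e^2\Big|>\delta n^2\Big)\le2e^{-\delta^2n^2/C}.
$$

By a union bound, the difference is $o_p(n^2)$ uniformly in $h$. Therefore

$$
\sum_e\|\hat s_e-s_e\|^2=o_p(n^2). \tag{14}
$$

**Step 4. The weights.** Put $S_e=Q^{1/2}\Sigma_eQ^{1/2}$. Its diagonal entries are of order one. Its correlation matrix has entries $e^{-|s_{ek}-s_{el}|/2}$ and determinant at least $(1-e^{-1/M})^{K-1}$. Its eigenvalues therefore lie in $[1/C,C]$.

Let $\bar\omega_{ek}=nq_k^{-1/2}D\omega_{ek}$. For a unit vector $\bar c\in\mathbb R^{Kp}$, let $o_e=(\bar c'\bar\omega_{ek})_k\in\mathbb R^K$. By the Gauss–Markov theorem, $o$ minimizes $n^{-2}\sum_eo_e'S_eo_e$ subject to

$$
\sum_jo_{ij}=0,\qquad\sum_io_{ij}=0,\qquad n^{-2}\sum_eo_{ek}x_e=\bar c_k. \tag{15}
$$

The minimum is $\bar c'DV^JD\bar c$. Ordinary least squares weights are feasible, so by Assumption 4.2 the minimum is at most $C$. By Cauchy–Schwarz in the last constraint, it is at least $1/C$. Thus the eigenvalues of $DV^JD$ lie in $[1/C,C]$.

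The first-order conditions read $S_eo_e=Tx_e+a_i+b_j$, for a matrix $T$ and vectors $a_i,b_j\in\mathbb R^K$ normalized by $\sum_jb_j=0$. Since $\sum_e\|o_e\|^2\le Cn^2$, Assumption 4.2 gives $\|T\|\le C$. Consequently

$$
(n-2)\sum_i(\|a_i\|^2+\|b_i\|^2)\le\sum_{i\ne j}\|a_i+b_j\|^2\le Cn^2 .
$$

The first constraint in (15) says that

$$
\Big(\sum_jS_{ij}^{-1}\Big)a_i=-\sum_jS_{ij}^{-1}(Tx_{ij}+b_j).
$$

The right side has norm at most $Cn$, so $\|a_i\|\le C$. Likewise $\|b_j\|\le C$. Hence $\max_{e,k}\|\bar\omega_{ek}\|\le C$. The same arguments apply at a pilot, with the same $Q$ and $D$.

Both $o$ and its pilot version $\hat o$ satisfy (15). Their first-order conditions imply

$$
\sum_e(\hat o_e-o_e)'\hat S_e(\hat o_e-o_e)=\sum_e(\hat o_e-o_e)'(S_e-\hat S_e)o_e .
$$

The entries of $S_e$ are bounded, and their logarithms are Lipschitz in $s_e$. Hence $\|\hat S_e-S_e\|\le C\|\hat s_e-s_e\|$, and (14) gives

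$$
\sum_e\|\hat o_e-o_e\|^2=o_p(n^2),\qquad D(\hat V-V^J)D=o_p(1).
$$

The ratio $q_k^2/\mu_{\sigma k}$ is also bounded, with a logarithm that is Lipschitz in its four indices. The vectors $A_{\sigma k}=\bar\omega_{ij,k}\,q_k^2/\mu_{\sigma k}$ and their pilot versions are therefore bounded, and for each pilot

$$
\sum_\sigma\|\hat A_{\sigma k}-A_{\sigma k}\|^2=o_p(n^4). \tag{16}
$$

**Step 5. Part (i).** In this notation,

$$
D\Psi(t)=\sum_k\frac{8}{n^3q_k^{3/2}}\sum_{\sigma\in\mathcal Q}\hat A_{\sigma k}\,m_{\sigma k}(t_k).
$$

At $t=\theta$, consider the error from replacing $\hat A$ by $A$ in the quadruples of one fold. Given the coins and the other fold, it has mean zero by (3). Its conditional variance is $o_p(1)$ by (12) and (16).

With $A$ in place, (12) shows that the sum differs from its projection by a term of variance at most $C\sum_k\{n^{-1}+(n^2q_k)^{-1}\}\to0$. Given any one coin, $\Pr(\sigma\in\mathcal Q)=1/8$. Hence (3) and (11) give

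$$
\begin{aligned}
D\Psi(\theta)&=\sum_k\frac{\sqrt{q_k}}{n^3}\sum_\sigma\bar\omega_{ij,k}\,\Delta_\sigma\eta_k+o_p(1)\\
&=D\sum_{e,k}\omega_{ek}\eta_{ek}+o_p(1).
\end{aligned}\tag{17}
$$

The $k$th block of columns of $-D\,\partial\Psi(t)D^{-1}$ is

$$
\frac8{n^4q_k^2}\sum_{\sigma\in\mathcal Q}\hat A_{\sigma k}\,1\{|z_{\sigma k}|=1\}\,f(r_\sigma't_k)\,r_\sigma' .
$$

It is Lipschitz in $t_k$ with an $O_p(1)$ constant. At $t=\theta$, replacing $\hat A$ by $A$ costs $o_p(1)$, by conditional first moments and (16). The entries of the resulting matrix have variance $O(1/(n^2q_k))$ by (12). Its mean is $n^{-4}\sum_\sigma\bar\omega_{ij,k}r_\sigma'$. By (11) and (15), this is the $k$th block of columns of the identity, up to $O(1/n)$.

Integrating the derivative from $\theta$ to $\tilde\theta$ and using (13) and (17),

$$
D(\hat\theta-\theta)=D\sum_{e,k}\omega_{ek}\eta_{ek}+o_p(1).
$$

The sum has covariance $DV^JD$. Its dyad-level terms are independent and bounded by $C/(n\min_k\sqrt{q_k})\to0$. Pass to subsequences along which $DV^JD$, the direction of $D^{-1}c$ and the row space of $RD^{-1}$ converge. Lindeberg's theorem and Step 4 then prove (i).

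**Step 6. Part (ii).** Rescale $c$ so that $c=D\bar c$ with $\|\bar c\|=1$. Put $\varsigma^2=c'V^Jc$ and

$$
h_e=Q^{-1/2}S_eo_e/(n\varsigma).
$$

By Step 4, $h$ has the additive form (1), and $|h_{ek}|\le C/(n\sqrt{q_k})$. For fixed $\lambda$ and large $n$, $s+\lambda h$ is therefore a valid parameter value. Hold the distributions within intervals fixed.

By (15), this submodel moves $c'\theta$ by $\lambda\varsigma$. Its dyad scores are $\ell_e=o_e'Q^{1/2}\eta_e/(n\varsigma)$, and $\sum_e\mathbb E\ell_e^2=1$.

Each interval has probability at least $1/C$ times the value of $w$ at either finite endpoint. For interior intervals this follows from

$$
F_{k+1}-F_k=F_{k+1}(1-F_k)(1-e^{s_k-s_{k+1}}).
$$

The likelihood ratio of a dyad is thus $1+\lambda\ell_e+R_e$, where $\mathbb ER_e=0$, $\max_e(|\ell_e|+|R_e|)\to0$ and

$$
\sum_e\mathbb ER_e^2\le C\lambda^4\sum_{e,k}w_{ek}h_{ek}^4\to0 .
$$

The log-likelihood ratio equals $\lambda\sum_e\ell_e-\lambda^2/2+o_p(1)$, with $\sum_e\ell_e\overset d\to N(0,1)$.

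In such a locally asymptotically normal family, the convolution theorem (Hájek, 1970) applies to any estimator of $\lambda$ whose centered limit law does not depend on $\lambda$. It states that this law is $N(0,1)$ convolved with some probability law. This is (ii). ∎

## Appendix E: Proof of Theorem 4

**Step 1. The two bounds.** By (2),

$$
q\Sigma_e\to\begin{pmatrix}1&1\\1&1/\beta\end{pmatrix}.
$$

The inverse of the limit has quadratic form $t_1^2+(t_2-t_1)^2\beta/(1-\beta)$. Across the two types, $\beta/(1-\beta)$ averages $5/3$ and $\beta$ averages $1/2$. At $\theta_2=0$, (5) therefore gives

$$
Nq\,c'V^Jc\to\frac35,\qquad NqV^B\to\begin{pmatrix}1&1\\1&2\end{pmatrix}.
$$

Put $\delta=(Nq)^{-1/2}\to0$. Setting $\theta_2=\delta$ changes every $q\Sigma_e$ by $o(1)$ uniformly, so the limit of $Nq\,c'V^Jc$ is unchanged.

**Step 2. A mixture.** Draw the types of the $n/4$ pairs by independent fair coins, and fix the types of the other senders. Let $P_0$ and $P_1$ be the resulting laws of the data under $\theta_2=0$ and $\theta_2=\delta$, with common distributions within intervals. Outcomes sent by different pairs are independent. Outcomes sent by the other nodes have the same law under $P_0$ and $P_1$.

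The indicators of exceeding $y_1$ have the same law under both hypotheses and both types. Given that an active dyad exceeds $y_1$, it exceeds $y_2$ with probability $\beta$ under $P_0$, and with probability $\beta\{1-x_e\delta+o(\delta)\}$ under $P_1$.

If the type is observed, this trial has chi-squared divergence $\delta^2\{\beta/(1-\beta)+o(1)\}$. A pair sends $n$ active dyads, and $nq\delta^2=4/n$. With its type observed, a pair therefore has divergence

$$
\mathbb E_\beta\Big[1+q\delta^2\Big\{\frac\beta{1-\beta}+o(1)\Big\}\Big]^n-1=\frac4n\Big\{\frac53+o(1)\Big\}.
$$

Let $E$ be the event that exactly one of the pair's $2(n-1)$ dyads exceeds $y_1$, and that this dyad is active. Then $\Pr(E)=nq(1-q)^{2n-3}$.

Reveal the type only outside $E$. This experiment is at least as informative as the data. On $E$, the single trial has success probability $1/2$ under $P_0$, and its divergence is $\delta^2\{1+o(1)\}$ instead of $\delta^2\{5/3+o(1)\}$. The divergence of a pair is the average of its conditional divergences given the first-threshold indicators. It is therefore at most

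$$
\frac4n\Big\{\frac53-\frac23e^{-2d}+o(1)\Big\}.
$$

Multiplying over the $n/4$ pairs,

$$
\limsup_n\{1+\chi^2(P_1\|P_0)\}\le\exp\Big(\frac53-\frac23e^{-2d}\Big). \tag{18}
$$

**Step 3. The variance bound.** Convergence along every admissible sequence implies uniform convergence over assignments whose type share is within $n^{-1/4}$ of $1/2$. These assignments have probability tending to one. Hence $T_n/\delta$ converges in law to $N(0,\varsigma^2)$ under $P_0$ and to $N(1,\varsigma^2)$ under $P_1$.

For bounded continuous $\varphi$, Cauchy–Schwarz gives

$$
\{\mathbb E_1\varphi(T_n/\delta)\}^2\le\{1+\chi^2(P_1\|P_0)\}\,\mathbb E_0\varphi(T_n/\delta)^2 .
$$

Together with (18), this excludes $\varsigma=0$. Take $\varphi(t)=\min\{e^{t/\varsigma^2},L\}$, and let first $n$ and then $L$ tend to infinity. The result is

$$
\exp(1/\varsigma^2)\le\exp\Big(\frac53-\frac23e^{-2d}\Big),
$$

which is the stated bound. ∎
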